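# A SHORT PROOF FOR MINI-BATCH OPTIMIZATION OF CONTRASTIVE LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we give a short proof of a theorem of Sreenivasan et al. (2023): in dimension $d\ge N-1$, the contrastive loss averaged over all $\binom NB$ mini-batches is minimized exactly when the two views coincide and form a simplex Equiangular Tight Frame (ETF). The proof applies the AM–GM inequality once and expands one square. It needs no binomial identities, no eigenvalues and no prior solution of the full-batch problem. It also proves that there are no other minimizers, a step that the original proof omits. As a by-product, we determine exactly which families of mini-batches recover the full-batch solution.

## 1 INTRODUCTION

Contrastive learning trains embeddings so that each view of an object is closer to its partner than to the views of other objects (Chen et al., 2020; Radford et al., 2021). With $N$ objects there are quadratically many comparisons, so the loss is usually evaluated on mini-batches of size $B$. This changes the objective, and it could change the solution.

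Sreenivasan et al. (2023) showed that the solution is unchanged when $d\ge N-1$ and every mini-batch is used (see Cho et al. (2024) for the journal version). Their proof builds on Lu & Steinerberger (2020). It applies Jensen's inequality twice, simplifies several binomial sums, and then returns to the full-batch problem, where it computes the spectrum of a Kronecker product. Excluding other minimizers takes a further argument.

This leads to our question: *How little is needed to identify all minimizers of the mini-batch loss?*

We make two contributions. The first is a proof of the whole theorem from one inequality and one identity. The idea is to measure each logit gap from its value at the simplex, and to keep the positive pair as one of the terms in AM–GM. Equality then forces every deviation to be zero, so no unknown constants remain to be determined. The second contribution is to show that the one property of the mini-batches used in this proof is also necessary.

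**Summary of Main Theoretical Results.** The optimal configuration is the one that appears in neural collapse (Papyan et al., 2020).

**Definition 1** (Aligned simplex ETF)**.** Unit vectors $\{\boldsymbol u_i\}_{i=1}^N$ and $\{\boldsymbol v_i\}_{i=1}^N$ are an *aligned simplex ETF* if $\boldsymbol u_i=\boldsymbol v_i$ for each $i$, and $\boldsymbol u_i^\intercal\boldsymbol u_j=-1/(N-1)$ whenever $i\ne j$.

**Main findings.** Let $d\ge N-1$ and $2\le B\le N$. (i) When all mini-batches are used, the minimizers are exactly the aligned simplex ETFs. The full-batch result is the case $B=N$. (ii) A smaller family of mini-batches has these minimizers if and only if it contains every pair of samples equally often.

## 2 PROBLEM SETTING

Let $\mathcal U=\{\boldsymbol u_i\}_{i=1}^N$ and $\mathcal V=\{\boldsymbol v_i\}_{i=1}^N$ be unit vectors in $\mathbb R^d$, and let $2\le B\le N$. A mini-batch is a $B$-element subset $\mathbb B$ of $[N]=\{1,\dots,N\}$. The loss of an anchor $i\in\mathbb B$ is

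$$
\ell(\mathbb B,i):=-\log\frac{e^{\boldsymbol u_i^\intercal\boldsymbol v_i}}{\sum_{j\in\mathbb B}e^{\boldsymbol u_i^\intercal\boldsymbol v_j}}
=\log\Big(1+\sum_{j\in\mathbb B\setminus\{i\}}e^{\boldsymbol u_i^\intercal(\boldsymbol v_j-\boldsymbol v_i)}\Big).
$$

For a nonempty family $\mathcal S$ of mini-batches, the one-sided loss is

$$
\mathcal L_{\mathcal S}(\mathcal U,\mathcal V):=\frac1{B|\mathcal S|}\sum_{\mathbb B\in\mathcal S}\sum_{i\in\mathbb B}\ell(\mathbb B,i).
$$

The contrastive problem lets each view serve as the anchor in turn:

$$
\min_{\mathcal U,\mathcal V}\quad \mathcal L_{\mathcal S}(\mathcal U,\mathcal V)+\mathcal L_{\mathcal S}(\mathcal V,\mathcal U)
\quad\text{s.t.}\quad\|\boldsymbol u_i\|=\|\boldsymbol v_i\|=1\ \ \forall i\in[N].\tag{1}
$$

Taking $B=N$ gives the full-batch problem. Throughout, we write

$$
r:=\frac N{N-1},\qquad
\ell^\star:=\log\big(1+(B-1)e^{-r}\big),\qquad
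z_{ij}:=r+\boldsymbol u_i^\intercal(\boldsymbol v_j-\boldsymbol v_i)\quad(i\ne j).
$$

We call the $z_{ij}$ *deviations*, because they all vanish at an aligned simplex ETF. Let $\bar z$ be their mean over the $N(N-1)$ ordered pairs, and let $\bar{\boldsymbol v}:=\frac1N\sum_i\boldsymbol v_i$.

## 3 THEORETICAL RESULTS

We start with an identity that does not involve the mini-batches.

**Lemma 1** (The mean deviation is a sum of squares)**.** *For any unit vectors $\mathcal U,\mathcal V$,*

$$
\bar z=\frac r2\Big(\|\bar{\boldsymbol v}\|^2+\frac1N\sum_{i=1}^N\|\boldsymbol u_i-\boldsymbol v_i+\bar{\boldsymbol v}\|^2\Big).\tag{2}
$$

Next, AM–GM bounds $\mathcal L_{\mathcal S}-\ell^\star$ from below by a positive multiple of $\bar z$, with equality only if every deviation is zero. This gives the main theorem.

**Theorem 1** (All mini-batches; Sreenivasan et al., 2023)**.** *Let $d\ge N-1$ and $2\le B\le N$, and let $\mathcal S$ consist of all $\binom NB$ mini-batches. Then the minimum in Eq. (1) is $2\ell^\star$, and the minimizers are exactly the aligned simplex ETFs. In particular, the mini-batch and full-batch problems have the same minimizers.*

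We now turn to smaller families. For $i\ne j$, let $\lambda_{ij}$ be the number of mini-batches in $\mathcal S$ that contain both $i$ and $j$. Call $\mathcal S$ *balanced* if all the $\lambda_{ij}$ are equal, that is, if $\mathcal S$ is a combinatorial 2-design.

**Theorem 2** (Arbitrary families of mini-batches)**.** *Let $d\ge N-1$ and $2\le B\le N$, and let $\mathcal S$ be nonempty. If $\mathcal S$ is balanced, the conclusion of Thm. 1 holds. Otherwise, no aligned simplex ETF is even a local minimizer of Eq. (1).*

Appendix B contains the complete proofs.

## 4 DETAILS OF EARLIER PROOF TECHNIQUES

We group the closest arguments by the setting they treat, and indicate what our proof owes to each.

**TWO VIEWS, MINI-BATCHES.** In the proof of Sreenivasan et al. (2023), the first Jensen step averages over the negatives only, and the second over the anchors. Their equality cases say that certain quantities equal unknown constants $c_i$ and $c$. For the full batch, Lu & Steinerberger (2020) determine these constants after examining equality in the spectral bound and in Cauchy–Schwarz. The table compares that route with ours.

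| Step | Earlier route | This paper |
|---|---|---|
| Full-batch problem | Solved first and reused | The case $B=N$ |
| Log-sum-exp | Two Jensen steps and monotonicity | One AM–GM step |
| Sum over mini-batches | Binomial identities | All pairs occur equally often |
| Bilinear term | Kronecker spectrum and Cauchy–Schwarz | One expanded square |
| Uniqueness | A separate argument | Read off from $z_{ij}=0$ |

**TWO VIEWS, ONE BATCH.** Koromilas et al. (2024) extend the single-batch result to losses having the two convexity properties behind those Jensen steps. Lee et al. (2024, proof of Lemma 1) control the mean negative similarity by another use of Jensen's inequality, and Lee et al. (2025, Thm. 5.2) state the inequality $\bar z\ge0$ in terms of mean similarities. That inequality is therefore known, and is equivalent to the spectral bound of Lu & Steinerberger. Lemma 1 replaces the estimate by an identity from which both the sign and the equality case can be read.

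**ONE ENCODER.** Awasthi et al. (2022) and Jiang et al. (2023) prove optimality of the simplex when anchors and negatives share an encoder. The proof of Jiang et al. is compact and uses a single multivariate Jensen step. However, it begins by replacing the positive similarity with $1$, which loses too much when the two views are free. For example, if $\boldsymbol u_i=\boldsymbol w$ and $\boldsymbol v_i=-\boldsymbol w$ for all $i$, the resulting bound is $\log(1+(B-1)e^{-2})$. This is below $\ell^\star$ for $N\ge3$.

**CLASSIFICATION.** Bounding cross-entropy by an affine function of the logits is an established technique in the study of neural collapse (Fang et al., 2021; Zhu et al., 2021, Lemma B.5). Our Eq. (4) is such a bound, and we claim no novelty for it. The simplification comes from centering it at the simplex and pairing it with Lemma 1. The bound is then linear in the deviations, so averaging over mini-batches takes no computation, and its equality case determines the configuration.

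## 5 EXAMPLES

**A missing pair.** If two samples never share a mini-batch, then $\mathcal S$ is not balanced. For $B=2$, this happens for every proper subfamily. Thus Thm. 2 recovers Theorem 2 and Proposition 2 of Sreenivasan et al. (2023). Pair co-occurrence also governs the effect of batching in the supervised model of Kini et al. (2024).

**Seven mini-batches out of 35.** Let $N=7$ and $B=3$, and take the mini-batches $\{i,i+1,i+3\}$ modulo $7$, which are the lines of the Fano plane. The differences $\pm1,\pm2,\pm3$ cover each nonzero residue once, so every $\lambda_{ij}$ equals $1$. For $d\ge6$, these seven mini-batches have exactly the full-batch minimizers. Hence the informal statement in Sreenivasan et al. (2023) that equivalence requires all mini-batches, which they prove for $B=2$, does not extend to general $B$.

## 6 CONCLUSION

We have derived the mini-batch theorem, including the full-batch case and uniqueness, from AM–GM and a sum of squares. The proof sees the mini-batches only through their pair counts, and equality of these counts is exactly the condition for the simplex to be optimal. The lower bound $2\ell^\star$ remains valid when $d<N-1$, but it is not attained there, and our argument does not identify the minimizers in that regime.

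## A STANDARD FACTS

**Weighted AM–GM.** For real numbers $t_k$ and positive weights $p_k$ with sum $1$,

$$
\log\sum_kp_ke^{t_k}\ \ge\ \sum_kp_kt_k,\tag{3}
$$

with equality if and only if all the $t_k$ are equal.

**Existence of the simplex.** The $N$ vectors $\sqrt r\,(\boldsymbol e_i-\frac1N\mathbf 1)\in\mathbb R^N$ have norm $1$ and pairwise inner products $-1/(N-1)$. They lie in the hyperplane $\mathbf 1^\perp$, so an aligned simplex ETF exists whenever $d\ge N-1$.

## B PROOFS OF THE MAIN THEORETICAL RESULTS

**Lemma 1** (restated)**.** *Eq. (2) holds for any unit vectors $\mathcal U,\mathcal V$.*

*Proof.* Since $\sum_{j\ne i}(\boldsymbol v_j-\boldsymbol v_i)=-N(\boldsymbol v_i-\bar{\boldsymbol v})$, we have

$$
\bar z=r\Big(1-\frac1N\sum_i\boldsymbol u_i^\intercal(\boldsymbol v_i-\bar{\boldsymbol v})\Big).
$$

Now expand the square, using $\|\boldsymbol u_i\|=1$ and $\frac1N\sum_i\|\boldsymbol v_i-\bar{\boldsymbol v}\|^2=1-\|\bar{\boldsymbol v}\|^2$:

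$$
\|\bar{\boldsymbol v}\|^2+\frac1N\sum_i\|\boldsymbol u_i-(\boldsymbol v_i-\bar{\boldsymbol v})\|^2
=2-\frac2N\sum_i\boldsymbol u_i^\intercal(\boldsymbol v_i-\bar{\boldsymbol v})
=\frac{2\bar z}r.\qquad\square
$$

**Theorem 1** (restated)**.** *Let $d\ge N-1$ and $2\le B\le N$. With all mini-batches, the minimum in Eq. (1) is $2\ell^\star$, attained exactly at the aligned simplex ETFs.*

*Proof.* Put $p:=1/(e^r+B-1)$, and fix $i\in\mathbb B$. Apply Eq. (3) to the number $0$ with weight $pe^r$ and the $B-1$ numbers $z_{ij}$, $j\in\mathbb B\setminus\{i\}$, with weight $p$ each:

$$
\ell(\mathbb B,i)-\ell^\star
=\log\frac{e^r+\sum_{j\in\mathbb B\setminus\{i\}}e^{z_{ij}}}{e^r+B-1}
\ \ge\ p\sum_{j\in\mathbb B\setminus\{i\}}z_{ij}.\tag{4}
$$

Equality holds if and only if all these $z_{ij}$ are $0$.

Average Eq. (4) over $\mathbb B$ and $i$. Each right-hand side has $B-1$ terms, and every ordered pair $(i,j)$ with $i\neq j$ occurs equally often. Hence, by Lemma 1,

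$$
\mathcal L_{\mathcal S}(\mathcal U,\mathcal V)-\ell^\star\ \ge\ p(B-1)\,\bar z\ \ge\ 0.\tag{5}
$$

If $\mathcal L_{\mathcal S}(\mathcal U,\mathcal V)=\ell^\star$, then every instance of Eq. (4) is an equality, so every $z_{ij}$ is $0$. Eq. (2) then gives $\bar{\boldsymbol v}=\mathbf 0$ and $\boldsymbol u_i=\boldsymbol v_i$, and $z_{ij}=0$ reads $\boldsymbol u_i^\intercal\boldsymbol u_j=1-r=-1/(N-1)$. Conversely, an aligned simplex ETF, which exists since $d\ge N-1$, has every $z_{ij}=0$ and therefore attains $\ell^\star$.

Exchanging $\mathcal U$ and $\mathcal V$ gives the same minimum and the same minimizers for the second term of Eq. (1). $\square$

**Remark 1.** The proof works at any temperature $\tau>0$: replace $z_{ij}$ by $z_{ij}/\tau$, and replace $r$ by $r/\tau$ in $p$, in $\ell^\star$ and in Eq. (4).

**Theorem 2** (restated)**.** *Let $d\ge N-1$ and $2\le B\le N$, and let $\mathcal S$ be nonempty. If $\mathcal S$ is balanced, the conclusion of Thm. 1 holds. Otherwise, no aligned simplex ETF is a local minimizer of Eq. (1).*

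*Proof.* The preceding proof used only that every pair occurs in the same positive number of mini-batches. This proves the first claim.

For the second, suppose that an aligned simplex ETF $\boldsymbol u_i=\boldsymbol v_i=\boldsymbol w_i$ is a local minimizer. The two sides of Eq. (4) have the same value and the same first derivatives where the deviations vanish. So, to first order at this point, the objective equals a constant plus

$$
\frac p{B|\mathcal S|}\sum_{i\ne j}\lambda_{ij}\Big(\boldsymbol u_i^\intercal(\boldsymbol v_j-\boldsymbol v_i)+\boldsymbol v_i^\intercal(\boldsymbol u_j-\boldsymbol u_i)\Big).
$$

Its gradient with respect to $\boldsymbol u_i$ is $\frac{2p}{B|\mathcal S|}\sum_{j\ne i}\lambda_{ij}(\boldsymbol w_j-\boldsymbol w_i)$. At a local minimum on the sphere, this gradient is a multiple of $\boldsymbol w_i$. Therefore

$$
\sum_{j\ne i}\lambda_{ij}\boldsymbol w_j=a_i\boldsymbol w_i\qquad\text{for some }a_i\in\mathbb R.
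$$

Let $i,k,l$ be distinct, and take the inner product with $\boldsymbol w_k-\boldsymbol w_l$. Since $\boldsymbol w_j^\intercal(\boldsymbol w_k-\boldsymbol w_l)=r(\delta_{jk}-\delta_{jl})$ for every $j$, we obtain $\lambda_{ik}=\lambda_{il}$. Thus any two pairs that share an index have the same count. For disjoint pairs, it follows that $\lambda_{ij}=\lambda_{ik}=\lambda_{kl}$. Hence $\mathcal S$ is balanced. $\square$
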